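# A lower bound on oracle rounds for approximating symmetric submodular s,t-cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a nonnegative symmetric submodular function on $n$ elements over the subsets that separate two given elements. We prove that a randomized algorithm which approximates the minimum within a factor $\alpha$, using $Q\geqslant n$ calls to a value oracle, needs $\Omega\big((n/(\alpha^2\log Q))^{1/3}\big)$ rounds of calls. With polynomially many calls, a constant factor therefore takes $\Omega((n/\log n)^{1/3})$ rounds, and a factor $n^{1/2-\varepsilon}$ still takes polynomially many. The hard functions are cut functions of undirected series-parallel networks with a few hidden nodes. Conversely, for polynomially bounded integer functions, a factor $8n$ is attained with polynomially many calls in $O(\log n)$ rounds.

*Keywords:* Symmetric submodular functions; Minimum s,t-cut; Parallel complexity; Oracle lower bounds

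## 1. Introduction

Consider a real-valued function $f$ on the subsets of an $n$-element set $V$. It is *submodular* if $f[A\cup B]+f[A\cap B]\leqslant f[A]+f[B]$ for all $A,B\subseteq V$, and *symmetric* if $f[A]=f[V\setminus A]$ for all $A\subseteq V$. We normalize symmetric submodular functions so that $f[\emptyset]=0$. They are then nonnegative and subadditive. For distinct $s,t\in V$, an *$s,t$-cut* is a subset containing $s$ but not $t$, and we write

$$\lambda(f)\doteq\min\{f[A]:\ s\in A\subseteq V\setminus\{t\}\}.$$

An *$\alpha$-approximation* is an $s,t$-cut of value at most $\alpha\lambda(f)$, or merely a number between $\lambda(f)$ and $\alpha\lambda(f)$.

The function is accessed through a value oracle. An algorithm works in *rounds*: it submits a batch of subsets, receives their values, and then chooses the next batch. Our lower bounds place no limit on the computation between rounds.

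Queyranne [1] used pendent pairs to minimize a symmetric submodular function over all nontrivial subsets with $O(n^3)$ oracle calls. He also showed ([1], Lemma 4) that the $s,t$-cut problem is as hard as minimizing an arbitrary submodular function. Combinatorial algorithms for the latter problem were later found by Schrijver [2] and by Iwata et al. [3].

General submodular minimization with polynomially many calls needs many rounds. Balkanski and Singer [4] proved a lower bound of $\Omega(\log n/\log\log n)$. Chakrabarty, Chen and Khanna [5] raised it to $\Omega((n/\log n)^{1/3})$, using integer functions with values between $-n$ and $n$. Chakrabarty, Graur, Jiang and Sidford [6] obtained $\Omega(n/\log n)$ using exponentially large values; see [7] for upper bounds. By Queyranne's reduction, these lower bounds also hold for the *exact* symmetric $s,t$-cut problem.

The reduction says very little about approximation. Once the symmetric function that it produces is normalized, all its $s,t$-cuts have values within a factor $1+1/(n-1)$ of each other. For general submodular functions, one makes multiplicative approximation as hard as exact minimization by subtracting a constant ([8], Appendix A). This is not available for nonnegative symmetric functions, whose least value is always at the empty set.

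Symmetry could thus be expected to help, as it does for networks. In an explicitly given undirected network, a $(1+\varepsilon)$-approximate maximum flow can be computed with polylogarithmic depth and nearly linear work [9].

We show that no such result holds for symmetric submodular functions. If $Q\geqslant n$ and

$$n\geqslant 600\,\alpha^2r^3\ln Q,\tag{1}$$

then no randomized algorithm making $Q$ calls in $r$ rounds can estimate $\lambda(f)$ within a factor $\alpha$. For constant $\alpha$ this is the bound that [5] gives for exact minimization, and it remains polynomial for $\alpha=n^{1/2-\varepsilon}$ and polynomial $Q$. We know of no earlier polynomial lower bound on rounds for this problem at any fixed factor $\alpha>1$.

The proof builds on two known ideas. The first, from Nemirovski [10] and from [4,5], is to split the ground set into random layers that can only be uncovered in sequence. As in [5], sampling fluctuations are absorbed by a slack growing linearly from layer to layer. The second, used by Svitkina and Fleischer [11] for sparsest and balanced cuts, is that a symmetric function can conceal a cut about $\sqrt n$ times cheaper than it appears to be.

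Our contribution is an undirected network that does both. Its cheap cut pays only for the accumulated slack, while every other way of separating $s$ from $t$ pays for a whole layer. The problem should not be confused with that of cuts with a submodular cost on the *edges*, which is hard even for sequential algorithms [12].

Section 2 describes the networks and proves their key property, and Section 3 derives the lower bound. Section 4 gives a deterministic $O(\log n)$-round algorithm, with ratio $8n$ on integer functions. Section 5 treats related problems and gives a version of Queyranne's reduction that enlarges the range of the function by only a constant factor in expectation.

## 2. Networks with hidden nodes

We abbreviate $A\cup\{u\}$, $A\setminus\{u\}$ and $f[\{u\}]$ to $A+u$, $A-u$ and $f[u]$. For $u\notin A$ we put $f[u\mid A]\doteq f[A+u]-f[A]$.

Let $\kappa$ be the cut function of an undirected network with nonnegative capacities. Its node set is $V\cup C$, where the nodes in $C$ are *hidden*. The function *induced* on $V$ is

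$$f[A]\doteq\min\{\kappa[A\cup B]:\ B\subseteq C\}.$$

It is symmetric, as one sees by complementing $B$, and $f[\emptyset]=0$. It is also submodular: apply the submodular inequality for $\kappa$ to optimal extensions of two subsets of $V$.

Fix positive integers $r,m,d$ and a set $N\subseteq V\setminus\{s,t\}$ with $|N|=2rm$. A *layering* is a partition of $N$ into sets $P_{-r},\ldots,P_r$, where $P_0=\emptyset$ and all other sets have $m$ elements.

The network of a layering has *hubs* $c_{-r},\ldots,c_{r+1}$. Here $c_{-r}=s$, $c_{r+1}=t$, and the other $2r$ hubs are hidden. For $j=-r,\ldots,r$, the hubs $c_j$ and $c_{j+1}$ are joined by *link* $j$, which consists of

- an edge $c_jc_{j+1}$ of capacity $w_j\doteq 8d(r-|j|)$; and
- for every $v\in P_j$, two edges $c_jv$ and $vc_{j+1}$ of capacity 1.

Any remaining elements of $V$ are isolated. Apart from these, the network is series-parallel.

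A link is *cut* when its two hubs are on different sides. For $\ell=0,\ldots,r$, let $f_\ell$ be the function induced on $V$ when no link $j$ with $|j|<\ell$ may be cut. Thus $f_0$ is induced by the network itself. For $\ell\geqslant1$, the function $f_\ell$ is induced by the network in which $c_{-\ell+1},\ldots,c_\ell$ are merged into one hidden node.

**Lemma 1.** *The functions $f_0\leqslant f_1\leqslant\cdots\leqslant f_r$ are symmetric and submodular, with values in $\{0,\ldots,2n\}$. Moreover,*

1. *$\lambda(f_0)\leqslant 8dr$ and $\lambda(f_1)\geqslant m$; and*
2. *$f_\ell$ is determined by the layers $P_j$ with $|j|\geqslant\ell$.*

**Proof.** Each $f_\ell$ is an induced function, and increasing $\ell$ adds constraints to the minimum. Since $w_{\pm r}=0$, only the $4rm$ unit edges contribute to $f_r$, which bounds the values.

The set $\{s\}\cup\bigcup_{j<0}P_j$ extends to a cut of the network containing only the edge $c_0c_1$, of capacity $8dr$. If link 0 may not be cut, then separating $s$ from $t$ cuts some link $j\neq0$. Each of the $m$ elements of $P_j$ then contributes 1. This proves statement 1.

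In the merged network, every element of a layer $P_j$ with $|j|<\ell$ has both its edges attached to the merged node, whatever $j$ is. This proves statement 2. □

For $1\leqslant\ell\leqslant r$, call a set $A\subseteq V$ *$\ell$-balanced* if, for some real number $\mu$,

$$\big|\,|A\cap P_i|-\mu\,\big|\leqslant d\qquad\text{whenever }1\leqslant|i|\leqslant\ell .$$

No condition is placed on the outer layers, or on whether $A$ contains $s$ or $t$. The next lemma shows that the value of such a set reveals nothing about how the layers with $|j|<\ell$ are divided.

**Lemma 2.** *If $A$ is $\ell$-balanced, then $f_0[A]=f_1[A]=\cdots=f_\ell[A]$.*

**Proof.** We write the capacity of a cut as a sum over its cut links. We then move each inner cut link to position $-\ell$ or $\ell$ at random, without increasing the expected capacity.

Let $\xi_v=1$ for $v\in A$ and $\xi_v=-1$ for $v\in V\setminus A$. Put

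$$Z_j\doteq\sum_{v\in P_j}\xi_v,\qquad Z\doteq\sum_jZ_j,\qquad Y_j\doteq Z_j+2\sum_{i<j}Z_i .$$

Describe the side of hub $c_j$ by $\sigma_j=\pm1$, with $\sigma_{-r}=\xi_s$ and $\sigma_{r+1}=\xi_t$. Let $j_1<\cdots<j_k$ be the cut links. Then $k$ is odd exactly when $\xi_s\neq\xi_t$. Every increasing sequence with this parity arises from some choice of sides.

The two edges at $v\in P_i$ contribute $1-\xi_v(\sigma_i+\sigma_{i+1})/2$ to the capacity. Since $\sigma_{j_a}-\sigma_{j_a+1}=2(-1)^{a-1}\xi_s$, we have

$$\frac{\sigma_i+\sigma_{i+1}}2=\xi_t+\xi_s\sum_{a=1}^k(-1)^{a-1}\big(2\cdot\mathbf 1_{i<j_a}+\mathbf 1_{i=j_a}\big).$$

The capacity of the cut is therefore

$$2rm-\xi_tZ+\sum_{a=1}^k\big(w_{j_a}+(-1)^a\xi_sY_{j_a}\big).\tag{2}$$

Hence $f_\ell[A]$ is the minimum of (2) over increasing sequences of the right parity with all $|j_a|\geqslant\ell$. This minimum is unchanged if we allow nondecreasing sequences. Indeed, deleting two consecutive entries equal to $j$ lowers (2) by $2w_j\geqslant0$, because their $Y$-terms cancel and all other terms keep their signs.

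Let $y_j\doteq|P_j|+2\sum_{i<j}|P_i|$, which increases strictly with $j$. For $|j|<\ell$ define

$$\theta_j\doteq\frac{y_j-y_{-\ell}}{y_\ell-y_{-\ell}}\in(0,1),\qquad D_j\doteq Y_j-(1-\theta_j)Y_{-\ell}-\theta_jY_\ell .$$

We claim that

$$|D_j|\leqslant 8d(\ell-|j|)=w_j-w_\ell.\tag{3}$$

Fix $j$ and write $\theta=\theta_j$. Expanding gives $D_j=\sum_{|i|\leqslant\ell}\beta_iZ_i$, where

$$\beta_i=\begin{cases}1-\theta& i=-\ell,\\ 2-2\theta&-\ell<i<j,\\ 1-2\theta& i=j,\\ -2\theta& j<i<\ell,\\ -\theta& i=\ell.\end{cases}$$

As $Z_0=0$, we omit the index $i=0$ from all sums below. Replacing each $Z_i$ by $|P_i|$ turns $D_j$ into $y_j-(1-\theta)y_{-\ell}-\theta y_\ell=0$. Hence $\sum_i\beta_i=0$.

The positive coefficients add up to at most $2(\ell+j)$. The absolute values of the negative ones add up to at most $2(\ell-j)$. These two sums are equal, so $\sum_i|\beta_i|\leqslant4(\ell-|j|)$. Since $A$ is $\ell$-balanced, each $Z_i=2|A\cap P_i|-m$ is within $2d$ of $2\mu-m$. Therefore

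$$|D_j|=\Big|\sum_i\beta_i\big(Z_i-(2\mu-m)\big)\Big|\leqslant 8d(\ell-|j|),$$

which is (3).

Now take a sequence $j_1<\cdots<j_k$ attaining $f_0[A]$, and draw a single number $\omega$ uniformly from $[0,1]$. Replace every entry $j$ with $|j|<\ell$ by $\ell$ if $\omega<\theta_j$, and by $-\ell$ otherwise. Since $\theta_j$ increases with $j$, the new sequence is nondecreasing. It has the same length, and no entry of absolute value less than $\ell$. Its value in (2) is thus at least $f_\ell[A]$.

As $w_{-\ell}=w_\ell$, a replaced term $w_j\pm Y_j$ of (2) becomes, in expectation,

$$w_\ell\pm\big((1-\theta_j)Y_{-\ell}+\theta_jY_\ell\big)=w_\ell\pm(Y_j-D_j)\leqslant w_j\pm Y_j,$$

where the inequality is (3). So $f_\ell[A]\leqslant f_0[A]$, and Lemma 1 gives the stated equalities. □

## 3. Using hidden nodes for bounding the number of rounds

In the *$\alpha$-gap problem* we are given a number $\tau$ and must distinguish $\lambda(f)\leqslant\tau$ from $\lambda(f)>\alpha\tau$. An estimate of $\lambda(f)$ within a factor $\alpha$ solves this problem. So does an $\alpha$-approximate cut, after one more call to evaluate it.

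We show that an algorithm with $r$ rounds cannot tell $f_0$ from $f_1$. Each round uncovers at most the two outermost unknown layers, so the algorithm never gets to test the middle link.

**Theorem 3.** *Let $\alpha\geqslant1$, and let integers $r\geqslant1$ and $Q\geqslant n\geqslant2$ satisfy (1). No randomized algorithm making at most $Q$ oracle calls in at most $r$ rounds solves the $\alpha$-gap problem with probability at least $2/3$ on every symmetric submodular function on $n$ elements.*

*This remains true for functions with values in $\{0,\ldots,2n\}$ that are induced by a series-parallel network, possibly with isolated nodes, having at most $2r$ hidden nodes.*

**Proof.** Put

$$m\doteq\Big\lfloor\frac{n-2}{2r}\Big\rfloor,\qquad d\doteq\big\lceil\sqrt{m\ln Q}\,\big\rceil,\qquad\tau\doteq8dr .$$

By (1), $m\geqslant300\alpha^2r^2\ln Q-2>256\alpha^2r^2\ln Q$. Consequently

$$\alpha\tau\leqslant16\alpha r\sqrt{m\ln Q}<m .$$

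Lemma 1 now gives $\lambda(f_0)\leqslant\tau$ and $\lambda(f_1)>\alpha\tau$ for every layering.

Fix $N$ and choose the layering uniformly at random, independently of the algorithm's coins. We may assume that the algorithm respects its limits on calls and rounds whatever answers it receives. Define the *reference run* by answering all calls in round $i$ with the function $f_{r+1-i}$, for $i=1,\ldots,r$.

Consider round $i$ of this run, and let $\ell=r+1-i$. Condition on the coins and on the layers $P_j$ with $|j|>\ell$. By Lemma 1 these determine all earlier answers, and hence the sets submitted in round $i$. Under this conditioning, each $P_j$ with $1\leqslant|j|\leqslant\ell$ is a uniformly random $m$-subset of the set $N'$ of the remaining $2\ell m$ elements of $N$.

For a submitted set $A$, take $\mu=|A\cap N'|/(2\ell)$. Hoeffding's inequality for sampling without replacement ([13], Section 6) gives

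$$\Pr\Big[\big|\,|A\cap P_j|-\mu\,\big|>d\Big]\leqslant2e^{-2d^2/m}\leqslant2Q^{-2}.$$

So $A$ fails to be $\ell$-balanced with conditional probability at most $4rQ^{-2}$. The expected number of such failures in the whole reference run is at most $4r/Q$. This is at most $1/4$, because (1) implies $Q\geqslant n\geqslant16r$.

Suppose that no failure occurs. By Lemma 2, every answer in the reference run agrees with both $f_0$ and $f_1$. By induction on the rounds, the actual runs on $f_0$ and on $f_1$ both coincide with the reference run. They give the same output, which is wrong for one of the two functions.

The success probabilities on $f_0$ and on $f_1$, averaged over the layering, therefore add up to at most $1+1/4<4/3$. On some instance the success probability is less than $2/3$. □

Solving (1) for $r$, or for $Q$, gives the following.

**Corollary 4.** *Fix $0<\varepsilon<1/2$, and consider randomized algorithms for the symmetric submodular $s,t$-cut problem that succeed with probability at least $2/3$.*

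1. *With polynomially many calls, a constant-factor approximation needs $\Omega((n/\log n)^{1/3})$ rounds.*
2. *With polynomially many calls, an $n^{1/2-\varepsilon}$-approximation needs $\Omega(n^{2\varepsilon/3}/(\log n)^{1/3})$ rounds.*
3. *With polylogarithmically many rounds, an $n^{1/2-\varepsilon}$-approximation needs $\exp(n^{2\varepsilon-o(1)})$ calls.*

## 4. A linear factor in few rounds

In this section we show that the factor $n^{1/2-\varepsilon}$ in Corollary 4 cannot be raised to $8n$ for polynomially bounded integer functions. We use the same function values as the pendent pair algorithm of [1], but along an ordering fixed in advance, so that one round obtains them all. The approach follows the sparse certificates of Nagamochi and Ibaraki [14] and Matula's use of them for contraction [15].

**Lemma 5.** *Let $h$ be a symmetric submodular function on a $k$-element set $E$. From one round of $O(k^2)$ values of $h$, one can construct a hypergraph cut function $\gamma$, with nonnegative weights, such that $\gamma[A]\leqslant h[A]$ for all $A\subseteq E$ and $\gamma[u]\geqslant h[u]/2$ for all $u\in E$.*

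**Proof.** Order $E$ arbitrarily as $v_1,\ldots,v_k$, and let $W_i\doteq\{v_1,\ldots,v_i\}$. For $i<j$ put

$$a_{ij}\doteq h[v_j\mid W_{i-1}]-h[v_j\mid W_i]=h[v_i\mid W_{i-1}]-h[v_i\mid W_{i-1}+v_j]\geqslant0 .$$

Let $g_i[A]$ be the largest $a_{ij}$ such that $j>i$ and $A$ separates $v_i$ from $v_j$, or 0 if there is no such $j$. This is the integral over $z>0$ of the cut function of the hyperedge $\{v_i\}\cup\{v_j: j>i,\ a_{ij}>z\}$. So $g\doteq\sum_ig_i$ is a hypergraph cut function.

Fix $A$ and let $b_i\doteq h[A\cup W_i]-h[W_i]$, so that $b_0=h[A]$ and $b_k=0$. If $v_i\in A$, then $b_{i-1}-b_i=h[v_i\mid W_{i-1}]$. If $v_i\notin A$, then submodularity gives

$$b_{i-1}-b_i=h[v_i\mid W_{i-1}]-h[v_i\mid A\cup W_{i-1}]\geqslant g_i[A].$$

Summing over $i$,

$$h[A]\geqslant\sum_{v_i\in A}h[v_i\mid W_{i-1}]+\sum_{v_i\notin A}g_i[A].$$

Add the same inequality for $E\setminus A$. The marginal values add up to $h[E]=0$, and we obtain $2h[A]\geqslant g[A]$.

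For a singleton, $g[v_j]\geqslant\sum_{i<j}a_{ij}=h[v_j]-h[v_j\mid W_{j-1}]$. Construct $g'$ in the same way from the reverse ordering. By the symmetry of $h$,

$$g'[v_j]\geqslant h[v_j]-h[v_j\mid E\setminus W_j]=h[v_j]+h[v_j\mid W_{j-1}].$$

Thus $\gamma\doteq(g+g')/4$ has both properties. □

Every symmetric submodular function $\gamma$ has a *cut-equivalent tree* [16]. This is a tree on the ground set in which deleting any edge $uv$ leaves two components forming a $\gamma$-minimum cut between $u$ and $v$. The value of that cut is the *value* of the edge. The function $\gamma$ of Lemma 5 is explicit, so its tree can be computed in polynomial time with no further oracle calls.

The algorithm maintains disjoint subsets of $V$, called *blocks*, whose union is denoted by $U$. On unions of blocks it uses the symmetric submodular function

$$h_U[A]\doteq\tfrac12\big(f[A]+f[U\setminus A]-f[U]\big).$$

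**Algorithm** MERGE-OR-DISCARD$[V,f,s,t,\tau]$

1. make every element of $V$ a block
2. **while** there are more than two blocks **do** steps 3–6
3. &emsp;apply Lemma 5 to $h_U$, with the blocks as elements, and compute a cut-equivalent tree of $\gamma$
4. &emsp;contract all tree edges of value greater than $\tau$; if this joins $s$ and $t$, **return** $\{s\}$
5. &emsp;discard every node of the contracted tree that has degree at most 2 and consists of a single block containing neither $s$ nor $t$
6. &emsp;in each remaining node, merge the blocks into one
7. **return** the block containing $s$

**Theorem 6.** *For any $\tau\geqslant0$, MERGE-OR-DISCARD returns an $s,t$-cut after $O(n^2)$ oracle calls in $O(\log n)$ rounds. If $\lambda(f)\leqslant\tau$, this cut has value at most $4n\tau$. Consequently, for integer-valued $f$, an $8n$-approximate $s,t$-cut can be found deterministically with $O(n^2\log(2+f[s]))$ calls in $O(\log n)$ rounds.*

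**Proof.** Suppose that an iteration starts with $k$ blocks and ends with $k'$. In the contracted tree, let $p$ nodes consist of several blocks, and let $q$ nodes be discarded. Let $b$ nodes be single blocks of degree at least 3 containing neither $s$ nor $t$. There are at most two other nodes.

The tree has at least $b+2$ leaves and at most $p+q+2$ leaves, so $b\leqslant p+q$. Also $k-k'\geqslant p+q$. Hence $k'-2\leqslant p+b\leqslant2(k-k')$, that is, $k'-2\leqslant\frac23(k-2)$. The bounds on rounds and calls follow.

Now let $X$ be an $s,t$-cut with $f[X]\leqslant\tau$. Apply the submodular inequality to $X$ and $U$, and to $X\cup U$ and $V\setminus X$. Adding the two gives $h_U[X\cap U]\leqslant f[X]\leqslant\tau$ for every $U$.

If $X$ splits no block, then $\gamma[X\cap U]\leqslant\tau$, so $X$ does not separate the ends of any edge contracted in step 4. By induction, $X$ never splits a block and the algorithm reaches step 7. The returned block is then $S=X\cap U$, and $h_U[S]\leqslant\tau$ for the final set $U$.

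It remains to account for the discarded blocks. The complement of such a block $B$ is the union of at most two tree cuts of value at most $\tau$. Thus $\gamma[B]\leqslant2\tau$ and $h_U[B]\leqslant4\tau$. Let $D$ be the union of the $q$ blocks discarded in one iteration, and let $U'=U\setminus D$. From $f[U\setminus S]\leqslant f[U'\setminus S]+f[D]$ we get

$$h_U[S]\leqslant h_{U'}[S]+h_U[D]\leqslant h_{U'}[S]+4q\tau .$$

At most $n-2$ blocks are discarded in all. Therefore $f[S]=h_V[S]\leqslant\tau+4(n-2)\tau\leqslant4n\tau$.

For integer-valued $f$, first obtain $f[s]$, which is at least $\lambda(f)$. Run the algorithm in parallel for $\tau=0$ and for $\tau=1,2,4,\ldots$ up to $2f[s]$, and keep the best cut. One of these thresholds lies between $\lambda(f)$ and $2\lambda(f)$. □

## 5. Related problems

Theorem 3 carries over to three problems discussed in Section 4 of [1]. First, it applies directly to constructing an approximate cut-equivalent tree, or any other structure that yields all pairwise minimum cut values within a factor $\alpha$.

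Second, it applies to approximating the minimum over subsets of odd cardinality, on $2n-2$ elements. Give each $v\in V\setminus\{s,t\}$ a twin, and add to $f$ the cut function of an edge of capacity $\alpha\tau+1$ between each pair of twins. An odd set either separates two twins or contains exactly one of $s$ and $t$. Conversely, an $s,t$-cut together with its twins is an odd set of the same value. So both cases of the gap problem are preserved.

Third, it applies to approximate membership in the submodular polyhedron

$$\mathcal P_f\doteq\{x\in\mathbb R^V:\ x[A]\leqslant f[A]\text{ for all }A\subseteq V\}.$$

With the parameters of Theorem 3, let $x_s=m/\alpha$ and $x_t=-m/\alpha$, with all other entries zero. Then $x\notin\mathcal P_{f_0}$, whereas $\alpha x\in\mathcal P_{f_1}$. Under (1), an algorithm with $Q$ calls and $r$ rounds thus cannot tell a point outside the polyhedron from one that stays inside when multiplied by $\alpha$.

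We next return to the reduction from general submodular minimization. The one in [1] enlarges the range of the function by a factor of order $n$. This loss can be avoided. Making a submodular function nondecreasing by adding a modular term is standard, and the point below is that the term is small on a random half of the ground set.

**Lemma 7.** *Let $f$ be any submodular function on a set $E$ with $s,t\notin E$, and let $\Delta\doteq\max f-\min f$. After one round of $O(|E|)$ randomized calls to $f$, one can specify a number $H$ of expectation at most $8\Delta$ and a symmetric submodular function $g$ on $E\cup\{s,t\}$ such that*

1. *$g[\emptyset]=0$, $g\leqslant2H$, and each value of $g$ takes at most four parallel calls to $f$; and*
2. *$g[A+s]=f[A]-f[\emptyset]+H$ for all $A\subseteq E$.*

*In particular, a $(1+\varepsilon)$-approximate $s,t$-cut of $g$ minimizes $f$ within additive error $\varepsilon H$.*

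**Proof.** For $R\subseteq E$ define

$$p_{f,R}[A]\doteq f[A\cap R]-f[\emptyset]+\sum_{v\in A\cap R}\big(f[R-v]-f[R]\big)^+,$$

where $z^+\doteq\max\{z,0\}$. This function is submodular and vanishes at $\emptyset$. For $v\in R\setminus A$, submodularity shows that $f[v\mid A\cap R]$ is at least both $f[v\mid R-v]$ and $f[v\mid A]$. Hence $p_{f,R}$ is nondecreasing, and $p_{f,R}[v\mid A]\geqslant f[v\mid A]$ for $v\in R\setminus A$.

Choose $R$ uniformly at random. Exchanging the cases $v\in R$ and $v\notin R$, for each $v$ separately, gives

$$\mathbb E\sum_{v\in R}\big(f[R-v]-f[R]\big)^+=\mathbb E\sum_{v\notin R}\big(f[R]-f[R+v]\big)^+ .$$

If $B$ is the set of elements with a positive term in the right-hand sum, then that sum is at most $f[R]-f[R\cup B]\leqslant\Delta$. Thus $\mathbb E\,p_{f,R}[E]\leqslant2\Delta$.

Let $\bar f[A]\doteq f[E\setminus A]$, and set

$$h\doteq p_{f,R}+p_{f,E\setminus R}+p_{\bar f,R}+p_{\bar f,E\setminus R},\qquad H\doteq h[E].$$

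Then $\mathbb EH\leqslant8\Delta$, the function $h$ is submodular, and $h$, $h-f$ and $h-\bar f$ are all nondecreasing. For $A\subseteq E$ put $g[A]\doteq h[A]$, define $g[A+s]$ by statement 2, and extend $g$ by symmetry. Statement 1 follows because $f[A]-f[\emptyset]\leqslant h[A]\leqslant H$.

For submodularity it suffices to check $g[u\mid B+v]\leqslant g[u\mid B]$ for every pair $u,v\notin B$. For $u,v\in E$, this follows from the submodularity of $f$ and $h$. For $u\in E$ and $v\in\{s,t\}$, each of the four cases states that $h-f$ or $h-\bar f$ is nondecreasing. For the pair $s,t$ we need

$$f[A]+f[E\setminus A]-2f[\emptyset]+2H\geqslant h[A]+h[E\setminus A].\tag{4}$$

Comparing $h-\bar f$ at $E\setminus A$ and at $E$ gives $f[A]-f[\emptyset]+H\geqslant h[E\setminus A]$. Adding the same inequality for $E\setminus A$ gives (4).

The last assertion holds because $\lambda(g)\leqslant g[s]=H$. □

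Our upper and lower bounds do not meet. For polynomially bounded integer functions, Theorems 3 and 6 place the best ratio attainable with polynomially many calls and polylogarithmically many rounds between $n^{1/2-o(1)}$ and $8n$. We leave the exponent open. We also do not know whether about $n^{1/3}$ rounds suffice for a constant factor.
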